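\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Almost Linear Time Solution to Constrained Tropical Optimization Problems with Many Coupled Criteria and Application to Project Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}

\begin{document}

\maketitle

\begin{abstract}
A theorem of Krivulin gives the minimum and all minimizers of the tropical function $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ under linear and box constraints. We consider a problem in which $d$ functions of this form are coupled by tropical polynomials, both in the objective and in the constraints. For real data of size $N$ and exponents of $\beta$ bits, we solve the problem exactly in $N^{1+o(1)}2^{O(\sqrt{\log N\log(d+\beta)})}$ expected arithmetic operations, whatever the values of the entries. The bound is almost linear, and hence almost optimal, for up to $N^{o(1)}$ criteria, whereas multidimensional parametric search has an overhead exponential in $d$. The method predicts linear equations that the optimal criteria nearly satisfy, and charges each wrong prediction to a cut in a polytope of integer slopes. We derive solutions to weighted, lexicographic and Pareto improvement problems, and apply the result to scheduling a project whose activities are divided among many contractors.
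\end{abstract}

\section{Introduction}

Optimization has accompanied tropical (idempotent) algebra since its first applications to scheduling \cite{CG,Butkovic}. One line of research starts from the fact that the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ is the spectral radius of $\bm{A}$, and extends both the objective and the constraints \cite{K14,K15a,K15b}. In \cite{K17}, Krivulin minimizes $\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ subject to $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. He expresses the minimum by a formula and the minimizers by a Kleene star. With $n$ unknowns, formulas of this kind are evaluated in $O(n^{5})$ operations, and in $O(n^{3})$ for an objective given by a matrix of rank one \cite{KG}. Later work describes Pareto frontiers for two criteria \cite{K20,K21}, and handles two-sided constraints with one or two criteria by means of mean-payoff games \cite{PSW,HAM}.

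These problems have counterparts in network optimization. One criterion leads to a cycle ratio problem, which parametric shortest path algorithms solve in $O(nm+n^{2}\log n)$ operations when there are $m$ nonzero entries \cite{KO,YTO}; see also \cite{Megiddo,KS}. Several criteria lead to a network whose costs depend on $d$ parameters. The methods of \cite{CM,NPT} nest one search for each parameter, at a cost exponential in $d$. The algorithm of Tardos \cite{Tardos} avoids this cost, but treats the whole network as a general linear program. Bisection and cutting planes are fast for short integer data (see \cite{BCF} for cycle means), but their number of steps grows with the length of the entries.

Following \cite{Fineman,KhS,LLZ}, Hair, Li, Li and Zhang \cite{HLLZ} have shown that shortest paths with arbitrary real costs can be found in almost linear time. This gives a fast test of whether prescribed values of the criteria are attainable. It does not directly give a fast optimization method, because parametric search applied to a sequential test multiplies the running time by that of the test once for each parameter.

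In this paper, we extend the problem of \cite{K17} to $d$ criteria coupled by tropical polynomials. For input of size $N$ with exponents of $\beta$ bits, we solve it exactly in
\begin{equation}
N^{1+o(1)}\,2^{O(\sqrt{\log N\log(d+\beta)})}
\label{E-bound}
\end{equation}
expected operations (Theorem~\ref{T-main}). The point of the result is its dependence on $d$. The bound equals $N^{1+o(1)}$ whenever $d+\beta=N^{o(1)}$, and is at most $N^{1+\varepsilon}(d+\beta)^{O(1/\varepsilon)}$ for each fixed $\varepsilon>0$. Since the input must be read, the exponent $1$ cannot be lowered. The same bound holds for minimizing a linear function of $d$ side variables in any system of difference constraints (Theorem~\ref{T-network}).

We represent criteria by parameters as in \cite{K17}. The use of rounded programs and proximity bounds to discard constraints goes back to \cite{Tardos,CGST}, and our sampling argument is the $\varepsilon$-net argument of \cite{HW,Clarkson}. Exact optimization by cutting planes in a space where the answer is an integer point appears in \cite{GLS,Jiang}. The new ingredient is a way to avoid recursion on the dimension. We keep a few points in a polytope of slopes, and derive from them equations that reduce the problem to a much simpler one. Either the simpler problem yields the optimum, or we can discard enough constraints to expel one of these points from the polytope. For each polytope, the second outcome occurs only polynomially many times in $d$, $\beta$ and $\log N$.

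Section~\ref{S-D} fixes the notation. Section~\ref{S-P} collects known tools and develops the scheme just outlined. Section~\ref{S-S} recalls Krivulin's theorem, proves the main result and lists special cases. Section~\ref{S-A} treats the scheduling application and an example.

\section{Definitions, notation and conventions}
\label{S-D}

\subsection{Idempotent semifield, matrices and vectors}

Let $(\mathbb{X},\oplus,\otimes,\mathbb{0},\mathbb{1})$ be a linearly ordered idempotent semifield with rational powers. Our complexity results concern $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$. The sign $\otimes$ is omitted. A vector is regular if none of its entries is $\mathbb{0}$. The row vector $\bm{x}^{-}$ has entries $x_{i}^{-1}$ where $x_{i}\ne\mathbb{0}$, and $\mathbb{0}$ elsewhere. For a matrix $\bm{A}$ of order $n$, we write
$$
\tr\bm{A}=\bigoplus_{i=1}^{n}a_{ii},
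\qquad
\Tr(\bm{A})=\bigoplus_{k=1}^{n}\tr\bm{A}^{k},
\qquad
\bm{A}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{A}^{k}.
$$
The spectral radius of $\bm{A}$ is $\bigoplus_{k=1}^{n}\tr^{1/k}(\bm{A}^{k})$.

A polynomial is a finite sum of monomials $\alpha\theta_{1}^{a_{1}}\cdots\theta_{d}^{a_{d}}$ with $\alpha\ne\mathbb{0}$ and nonnegative integer exponents. It is isotone in every variable. The empty sum is the zero polynomial.

\subsection{Networks and programs}

All statements about networks use ordinary arithmetic. A dot denotes the scalar product, and $\|\cdot\|$ is the maximum norm.

Digraphs may have loops and parallel arcs. Paths and cycles are simple, while walks need not be. Given arc costs $c_{e}$ and a potential $\pi$ on the vertices, the reduced cost of $e=(u,v)$ is $c_{e}+\pi_{u}-\pi_{v}$. Reduction preserves the costs of closed walks.

A \emph{network} $G$ is a digraph with a source $s$, which no arc enters and from which all vertices are reachable, and with costs
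$$
c_{e}(\bt)=c_{e}+\bm{t}_{e}\cdot\bt.
$$
Here $c_{e}$ is real, $\bt$ is a vector of parameters, and the \emph{slope} $\bm{t}_{e}$ is an integer vector. Costs and slopes add along walks. The size of $G$ is its number of arcs, and $n$ denotes the number of vertices of the digraph at hand. A vector $\bt$ is \emph{feasible} if no cycle has negative cost at $\bt$. In this case, $\pi_{v}(\bt)$ is the distance from $s$ to $v$.

A network is \emph{layered} if all arcs that lie on cycles have zero slope and no cycle is negative. A layered network is \emph{elementary} if only arcs leaving $s$ can have nonzero slope.

A \emph{domain} $Q$ is a nonempty set of vectors $\bt$ given by a bounded box and linearly independent equations. The equations have rational coefficients and real right-hand sides. A vector is \emph{normal} to $Q$ if it lies in the span of their coefficient vectors. A \emph{program} is a problem of the form
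\begin{equation}
\begin{aligned}
&\text{maximize}&&\sum_{v\in U}\pi_{v}-\bmu\cdot\bt,
\\
&\text{subject to}&&\pi_{v}\leq\pi_{u}+c_{e}(\bt)\quad\text{for all arcs }e=(u,v),
\qquad\bt\in Q,
\end{aligned}
\label{P-program}
\end{equation}
where $U$ is a set of vertices, $\bmu$ is rational, and $\pi_{s}$ is fixed at $0$. We require $Q$ to contain a feasible vector, so the maximum is attained. For a fixed feasible $\bt$, the distances $\pi_{v}(\bt)$ are an optimal choice of $\pi$. After clearing denominators, we also write \eqref{P-program} as $\max\{\bm{w}\cdot\bm{z}:\bm{C}\bm{z}\leq\bm{b}\}$ with $\bm{z}=(\bt,\pi)$ and integer $\bm{C}$, $\bm{w}$.

\subsection{Measures of complexity}
\label{S-conv}

We count arithmetic operations and comparisons on reals; rounding is not a primitive operation. All algorithms are of Las Vegas type: the answer is always correct, and bounds refer to the expected number of operations.

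Let the input network have size $N$ and $d$ parameters. Let its slopes and objective vector consist of integers of at most $\beta$ bits, where $1\leq d,\beta\leq N$. We assume $N$ to be large, and put
$$
\nu=d+\beta+\lceil\log_{2}N\rceil,
\qquad
K=\Big\lceil2^{\sqrt{\log_{2}N\log_{2}\nu}}\Big\rceil.
$$
A recursion that divides a quantity of order $N^{O(1)}$ by $K$ at each level has depth $j=O(1+\log N/\log K)$. For such $j$,
\begin{equation}
\nu^{O(j)}=K^{O(1)}.
\label{E-depth}
\end{equation}
A procedure is \emph{fast} if it takes $mN^{o(1)}K^{O(1)}$ operations on networks of size at most $m$.

All auxiliary programs will have size $N^{O(1)}$ and $O(\nu)$ parameters. The $\ell_{1}$-norms of their slopes will be bounded by an integer $M=2^{O(\nu)}$, and the entries of $\bm{C}$ and $\bm{w}$ will have $\nu^{O(1)}$ bits. We assume these bounds in the lemmas, and check in the proof of Theorem~\ref{T-network} that they hold uniformly. The letter $\Lambda$ stands for a factor $2^{\nu^{O(1)}}$ that is known in advance. Its value may change between occurrences, but it never depends on the real data $\bm{b}$.

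\section{Preliminary results}
\label{S-P}

\subsection{Linear inequalities and known algorithms}

The solutions will be described by means of the next result.

\begin{lemma}[\cite{K14,K17}]
\label{L-ineq}
Let $\bm{h}$ be regular. The system $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ has a regular solution if and only if $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1}$. Its regular solutions are then the vectors $\bm{B}^{\ast}\bm{u}$ with $\bm{u}$ regular and $\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{B}^{\ast})^{-}$.
\end{lemma}

We also use five known facts.
\begin{enumerate}[(F1)]
\item In a digraph with $m$ arcs, real costs and no negative cycle, a Las Vegas algorithm computes the distances from a source in $m^{1+o(1)}$ operations with high probability \cite[Theorem~1.1]{HLLZ}.

\item Given a digraph with nonnegative integer arc lengths $l_{e}$ and an integer $L>0$, a randomized algorithm removes arcs, in $(m+n)\log^{O(1)}n$ time, so that any two vertices of a remaining strong component are at distance at most $L$ in the original digraph. An arc $e$ is removed with probability $O(l_{e}L^{-1}\log^{2}n+n^{-10})$ \cite[Lemma~1.2]{BNW}.

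\item Let $\bm{C}$ be an integer matrix with $k$ columns and all minors at most $\Delta$ in absolute value. Suppose that $\max\{\bm{w}\cdot\bm{z}:\bm{C}\bm{z}\leq\bm{b}\}$ is attained for two right-hand sides $\bm{b}$ and $\bm{b}'$. Then each optimal solution for one of them lies within $k\Delta\|\bm{b}-\bm{b}'\|$ of an optimal solution for the other \cite{CGST}.

\item For a rational polytope with a known bound on the bit size of its vertices or defining inequalities, separation and linear optimization reduce to each other, and yield the affine hull, in oracle-polynomial time. If a convex subset of $[-R,R]^{k}$ contains a ball of radius $\varepsilon$, the ellipsoid method queries a point of this set after polynomially many separation steps in $k$, $\log R$ and $\log(1/\varepsilon)$. The bit sizes of the queries are bounded in the same way \cite[Chapters~3 and~6]{GLS}.

\item Consider a feasible linear program with $k$ bounded variables, $m$ constraints, integer coefficients of $b$ bits and real right-hand sides. It can be solved in $m(kb\log m)^{O(1)}$ expected operations, by Clarkson's reduction to programs with $O(k^{2})$ constraints \cite{Clarkson} and the method of Tardos \cite{Tardos} (see \cite{DNV} for the real model).
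\end{enumerate}

Fact (F1) also finds negative cycles. We run the algorithm $O(\log N)$ times with a time limit and check its output. If no potential with nonnegative reduced costs results, bisection on the list of arcs gives an initial segment for which such a potential is found, but is not found once the next arc $(u,v)$ is added. Dijkstra's algorithm from $v$ to $u$ in that segment then closes a negative cycle. In the unlikely event that it does not, we start again. Thus a fast \emph{test} returns either the distances or a negative cycle.

In a program, the columns of $\bm{C}$ that correspond to $\pi$ form a totally unimodular matrix. Expansion along the other $O(\nu)$ columns bounds all minors by $\Lambda$. This remains true if we append bounds on the variables and the row $\bm{w}$, along which we expand first. Hence the factor in (F3) is $\Lambda$. Taking a zero objective in (F3), we obtain \emph{Hoffman's bound}: a vector that violates a consistent system of this kind by at most $\gamma$ lies within $\Lambda\gamma$ of a solution.

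\subsection{Frames of polytopes}

A \emph{frame} of a polytope $P$ is an affinely independent set of points of $P$ that spans its affine hull.

\begin{lemma}
\label{L-frame}
Let a nonempty polytope in dimension $O(\nu)$, with integer vertices of norm $2^{O(\nu)}$, be given by a linear optimization oracle and shrink over time. One can maintain a frame of points with $\nu^{O(1)}$ bits that changes at most $\nu^{O(1)}$ times in total. An update takes $\nu^{O(1)}$ operations and oracle calls.
\end{lemma}
\begin{proof}
We restart whenever the dimension drops, so consider a period with a fixed affine hull of dimension $j$. The case $j=0$ is trivial. Otherwise, project onto $j$ coordinates that parametrize the hull. The image $P'$ contains a full-dimensional simplex with integer vertices. The facets of this simplex have integer normals of norm at most $\Lambda$, so $P'$ contains a ball of radius $2\varepsilon$ around the centroid of the simplex, where $\varepsilon=1/\Lambda$ is fixed for the period.

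Let $P''$ consist of the points $\bmu\in P'$ such that $\bmu+\varepsilon\bm{e}_{i}\in P'$ for all $j$ unit vectors $\bm{e}_{i}$. This convex set contains a ball of radius $\varepsilon$, and has a separation oracle by (F4). Run the ellipsoid method on $P''$. When it queries a point $\bmu\in P''$, suspend it and lift $\bmu,\bmu+\varepsilon\bm{e}_{1},\ldots,\bmu+\varepsilon\bm{e}_{j}$ to a frame. If $\bmu$ later leaves $P''$, resume with a separating inequality. At any moment, all answers given so far are valid for the current set $P''$. Their total number is therefore $\nu^{O(1)}$ by (F4).
\end{proof}

Call $\bmu$ a \emph{$\gamma$-supergradient} of a function $D$ at $\bt^{\circ}$ if
$$
D(\bt)\leq D(\bt^{\circ})+\bmu\cdot(\bt-\bt^{\circ})+\gamma
\qquad\text{for all }\bt.
$$
Let $\bmu_{0},\ldots,\bmu_{j}$ be a frame from Lemma~\ref{L-frame}, with mean $\bar{\bmu}$. To \emph{pin} a domain $Q$ by $D$ and this frame is to find a maximizer $\bar{\bt}$ of $D(\bt)-\bar{\bmu}\cdot\bt$ on $Q$, and to pass to the domain
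$$
Q'=\{\bt\in Q:(\bmu_{i}-\bar{\bmu})\cdot(\bt-\bar{\bt})=0,\ i=0,\ldots,j\},
$$
with dependent equations omitted. This domain contains $\bar{\bt}$, and all differences of points of the polytope are normal to it.

\begin{lemma}
\label{L-pin}
Let $D$ be $\Lambda$-Lipschitz. If every $\bmu_{i}$ is a $\gamma$-supergradient of $D$ at $\bt^{\circ}$, and $Q$ has a point within $\gamma$ of $\bt^{\circ}$, then $Q'$ has a point within $\Lambda\gamma$ of $\bt^{\circ}$.
\end{lemma}
\begin{proof}
Take $\bt'\in Q$ within $\gamma$ of $\bt^{\circ}$. The choice of $\bar{\bt}$ and the hypotheses give
$$
\bar{\bmu}\cdot(\bar{\bt}-\bt')\leq D(\bar{\bt})-D(\bt')\leq\bmu_{i}\cdot(\bar{\bt}-\bt')+\Lambda\gamma.
$$
The numbers $(\bmu_{i}-\bar{\bmu})\cdot(\bar{\bt}-\bt')$ are thus at least $-\Lambda\gamma$. Since their sum is zero, each is at most $j\Lambda\gamma$. Now apply Hoffman's bound to $\bt'$ and the system that defines $Q'$.
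\end{proof}

\subsection{Short closed walks}

In this subsection, digraphs have $O(N)$ vertices and arcs. Given a set $F$ of vertices and an integer $\kappa$, a walk is \emph{short} if at most $\kappa$ of its arcs, counted with multiplicity, have their heads in $F$.

To \emph{unroll} a digraph at a vertex $v$, take copies $(x,i)$, $0\leq i\leq\kappa$, of all vertices. An arc $(x,x')$ gives arcs of the same cost from $(x,i)$ to $(x',i+1)$ if $x'\in F$, and to $(x',i)$ otherwise. Add arcs of zero cost from a new source to $(v,0)$, and from all $(v,i)$ to a new sink. Delete the vertices that the source does not reach. Walks from source to sink represent the short closed walks at $v$, including the empty one. Every cycle of the unrolled digraph is a copy of a cycle that avoids $F$.

\begin{lemma}
\label{L-cut}
Let $F\ne\emptyset$ and $1\leq k\leq K$. For some $\kappa=O(k\log^{2}N)$ depending only on $k$ and $N$, one can find in $N^{1+o(1)}$ operations a set $F_{1}$ of at most $|F|/(2k)$ vertices with the following property. Let $X$ be a strong component of $G-F_{1}$, and $u\in X$. Then every closed walk with $j$ arcs in $X$, regarded as a vector of arc multiplicities, is a sum of $j$ differences of short closed walks of $G$ at $u$.
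\end{lemma}
\begin{proof}
Ignore loops and repeated arcs. Split every vertex of $F$ into an entrance and an exit joined by an arc of length $1$, and give the other arcs length $0$. Add isolated vertices to have at least $N$ of them. Apply (F2) with $L=O(k\log^{2}N)$ so large that the expected number of removed arcs is at most $|F|/(4k)$, and repeat until at most $|F|/(2k)$ are removed. Let $F_{1}$ consist of the original vertices that correspond to their heads, and put $\kappa=2L+1$.

Each $x\in X$ has a walk $W_{x}$ from $u$ and a walk $W'_{x}$ to $u$, both with at most $L$ heads in $F$. For an arc $e=(x,x')$ of $X$,
$$
e=(W_{x}+e+W'_{x'})-(W_{x'}+W'_{x'})+(W_{x'}-W_{x}).
$$
The first two brackets are short closed walks at $u$. The last brackets cancel along a closed walk.
\end{proof}

The \emph{defect} of a digraph with real costs is the least $\delta\geq0$ whose addition to all costs leaves no negative cycle. One test decides whether a given number is at least $\delta$.

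\begin{lemma}
\label{L-defect}
A number between $\delta$ and $2\delta$ can be found in $N^{1+o(1)}$ operations.
\end{lemma}
\begin{proof}
After one test we may assume $\delta>0$. We transform the digraph in rounds, and keep a set $F$ that meets all cycles other than loops. Initially $F$ contains all vertices. Loops count in tests and in the defect, but are ignored otherwise. Take $\kappa$ from Lemma~\ref{L-cut} with $k=2$. The digraph $G_{u}$ unrolled at $u\in F$ is acyclic, and its paths have at most $\ell=(\kappa+1)n+2$ arcs.

For an arc $a$ on a path from source to sink in $G_{u}$, let $\omega_{a}$ be the least cost of such a path through $a$. Let $\tau_{u}$ be the least $\omega_{a}$ that satisfies $\omega_{a}\geq2n\ell\delta$, or $+\infty$ if there is none. For a given $u$, dynamic programming, sorting and $O(\log N)$ tests determine $\tau_{u}$.

A round starts by choosing $v\in F$ uniformly at random. If $\tau_{v}$ is finite, put $\rho=\tau_{v}/(2n\ell)\geq\delta$, find a potential with reduced costs at least $-\rho$, and delete the arcs of reduced cost greater than $n\rho$. All negative cycles survive, so $\delta$ is unchanged. Every surviving short closed walk costs at most $n\ell\rho<\tau_{v}$.

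Call $u\in F$ good if $\tau_{u}\geq\tau_{v}$, where $G_{u}$ and $\tau_{u}$ refer to the digraph before deletion. If $u$ is good, every arc $a$ of a surviving path from source to sink in $G_{u}$ has $\omega_{a}<\tau_{u}$, and hence $\omega_{a}<2n\ell\delta$. The distance $\omega$ from source to sink lies in $[-\ell\delta,0]$. With respect to the distances from the source, the reduced cost of $a$ is at most $\omega_{a}-\omega\leq3n\ell\delta$. Therefore every surviving short closed walk at $u$ has cost at most $3n\ell^{2}\delta$ in absolute value.

Apply Lemma~\ref{L-cut} to the surviving digraph. In each strong component $X$ of $G-F_{1}$, take a spanning out-tree and use the costs of its paths as a potential; on $F_{1}$ use the potential zero. The reduced cost of an arc in $X$ is the difference of the costs of two closed walks in $X$, with at most $2n$ arcs each. If $X$ has a good vertex, its absolute value is thus at most $24n^{2}\ell^{2}\delta$.

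By sorting and $O(\log N)$ tests, find all components in which these absolute values are below $25n^{2}\ell^{2}\delta$. Pass to reduced costs and contract each such component, keeping its arcs as loops. Old cycles become closed walks of the same cost and length. Each new cycle extends, by arcs inside contracted components, to an old closed walk with at most $n$ arcs. The new defect therefore lies between $\delta$ and $26n^{3}\ell^{2}\delta$.

The new set $F$ consists of $F_{1}$ and the old members of $F$ in components that were not contracted. It again meets all cycles other than loops. With probability at least $1/4$, fewer than $|F|/4$ members of $F$ fail to be good, and then $|F|$ is at least halved. If it is not halved, we undo the round.

After $O(\log N)$ successful rounds, $F$ is empty, and the defect $\delta'$ is read off the loops. In terms of the original defect, $\delta\leq\delta'\leq N^{O(\log N)}\delta$. Repeated halving of $\delta'$, with $O(\log^{2}N)$ tests on the original digraph, completes the computation.
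\end{proof}

\subsection{Refinement scheme}

For a program and an arbitrary vector $\bm{z}$, let $\err(\bm{z})$ be the least $\gamma\geq0$ with two properties: no constraint is violated by more than $\gamma$, and $\bm{w}$ is a nonnegative combination of the rows of $\bm{C}$ whose slack at $\bm{z}$ is at most $\gamma$.

\begin{lemma}
\label{L-err}
The distance from $\bm{z}$ to the optimal set lies between $\err(\bm{z})/\Lambda$ and $\Lambda\err(\bm{z})$. For any prescribed $\Lambda_{0}=2^{\nu^{O(1)}}$, a fast procedure computes $\err(\bm{z})$ and a vector within $\err(\bm{z})/\Lambda_{0}$ of the optimal set.
\end{lemma}
\begin{proof}
At an optimal solution, $\bm{w}$ is a nonnegative combination of tight rows, which gives the lower bound. If the rows with slack at most $\err(\bm{z})$ are made tight by changing $\bm{b}$, then $\bm{z}$ becomes optimal. Thus (F3) gives the upper bound.

Next, consider maximizing $\bm{w}\cdot\bm{\xi}$ subject to $\|\bm{\xi}\|\leq1$ and some rows of $\bm{C}\bm{\xi}\leq\bm{b}'$, where $\bm{b}'$ has numerators and a common denominator of $\nu^{O(1)}$ bits. Such a problem has a fast exact solution. Indeed, the bounds on the potential amount to arcs from and to $s$. Take the pairs consisting of admissible parameters and a number between $-n$ and the sum of distances to $U$. They form a polytope of dimension $O(\nu)$, defined by inequalities with $\nu^{O(1)}$ bits. A point outside it is separated by an explicit constraint, a negative cycle or a shortest path tree. By (F4), $\nu^{O(1)}$ tests suffice.

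With $\bm{b}'=\bm{0}$, the maximum is zero exactly when $\bm{w}$ lies in the cone of the chosen rows. Since $\err(\bm{z})$ is zero or the absolute value of a slack, we find it by bisection among these values.

Finally, let $\err(\bm{z})>0$, and let $R=\Lambda\err(\bm{z})$ be the upper bound on the distance. Restrict the program to the vectors $\bm{z}+R\bm{\xi}$ with $\|\bm{\xi}\|\leq1$, which preserves the optimal value. The new right-hand sides $(\bm{b}-\bm{C}\bm{z})/R$ are at least $-\Lambda$, and rows where they exceed the $\ell_{1}$-norm of the row are redundant. Drop these rows, round the other right-hand sides up to multiples of $1/k$ by bisection, and solve the resulting problem. By (F3), we obtain a vector within $\Lambda R/k$ of the optimal set. A suitable integer $k=2^{\nu^{O(1)}}$ gives the claim.
\end{proof}

Suppose that some feasible vector lies within $\rho>0$ of $\bm{y}$. Then the costs $c_{e}^{+}=c_{e}(\bm{y})+M\rho$ admit no negative cycle. Let $\pi^{+}$ be the distances for these costs. Denote by $H(\bm{y},\rho)$ the spanning subgraph formed by the arcs $e=(u,v)$ with $c_{e}^{+}+\pi_{u}^{+}-\pi_{v}^{+}\leq2nM\rho$.

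\begin{lemma}
\label{L-H}
A fixed network has at most $\Lambda$ different subgraphs $H(\bm{y},\rho)$. If $\|\bt-\bm{y}\|\leq\rho$, the following statements hold for the costs at $\bt$:
\begin{enumerate}
\item Every cycle not contained in $H(\bm{y},\rho)$ is positive. A closed walk with $\ell$ arcs in $H(\bm{y},\rho)$ costs at most $2n\ell M\rho$.
\item If $\bt$ is feasible, all shortest paths from $s$ lie in $H(\bm{y},\rho)$, and every path from $s$ to $v$ in $H(\bm{y},\rho)$ costs at most $\pi_{v}(\bt)+4n^{2}M\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $c_{e}^{+}-2M\rho\leq c_{e}(\bt)\leq c_{e}^{+}$. For feasible $\bt$, this implies $\pi_{v}^{+}-2nM\rho\leq\pi_{v}(\bt)\leq\pi_{v}^{+}$. Both statements follow by summing the nonnegative numbers $c_{e}^{+}+\pi_{u}^{+}-\pi_{v}^{+}$ along the walk in question.

Each $\pi_{v}^{+}$ is a minimum of $2^{O(\nu^{2})}$ affine functions of $(\bm{y},\rho)$, one for each possible slope and number of arcs of a path. Hence $H(\bm{y},\rho)$ is determined by the signs of $2^{O(\nu^{2})}$ fixed affine functions in $O(\nu)$ variables. These have $2^{O(\nu^{3})}$ sign patterns.
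\end{proof}

Our algorithms keep a shrinking domain $Q$ and a shrinking subgraph $H$, initially $G$. They are specified by probes and a pass.

A \emph{probe} assigns to $H$ a $\Lambda$-Lipschitz function $D_{H}$ and a polytope $P(H)$ as in Lemma~\ref{L-frame}. The polytope must shrink with $H$, admit fast linear optimization, and satisfy the following condition.
\begin{enumerate}
\item[(P)] If $\bt^{\circ}\in Q$ is feasible and $\|\bt^{\circ}-\bm{y}\|\leq\rho$, then all points of $P(H\cap H(\bm{y},\rho))$ are $\Lambda\rho$-supergradients of $D_{H}$ at $\bt^{\circ}$.
\end{enumerate}
A frame is maintained for each probe. A \emph{pass} computes a vector $\bm{z}$ from $Q$, $H$ and the frames, and must satisfy the next condition.
\begin{enumerate}
\item[(S)] Let $\bt^{\circ}$ be the parameter part of an optimal solution over $Q$, and let $\gamma>0$. If the points of every frame are $\gamma$-supergradients of the corresponding function at $\bt^{\circ}$, then $\bm{z}$ violates the constraints by at most $\Lambda\gamma$, and its value falls short of the optimum by at most $\Lambda\gamma$.
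\end{enumerate}
The \emph{refinement scheme} repeats three steps.
\begin{enumerate}
\item Run the pass. If $\err(\bm{z})=0$ for the program over the current $Q$, return $\bm{z}$.
\item Put $\rho=\err(\bm{z})/\Lambda_{0}$. Find a vector within $\rho$ of the optimal set, and let $\bm{y}$ be its parameter part.
\item Replace $Q$ by $\{\bt\in Q:\|\bt-\bm{y}\|\leq\rho\}$ and $H$ by $H\cap H(\bm{y},\rho)$. Update the frames.
\end{enumerate}
By Lemma~\ref{L-H}, the current $H$ contains all negative cycles at every $\bt\in Q$, and all shortest paths from $s$ at every feasible $\bt\in Q$.

\begin{lemma}
\label{L-scheme}
For a suitable $\Lambda_{0}=2^{\nu^{O(1)}}$, the scheme with $k$ probes returns an optimal solution after at most $k\nu^{O(1)}$ passes.
\end{lemma}
\begin{proof}
Step~3 retains an optimal vector $\bt^{\circ}$ within $\rho$ of $\bm{y}$. So the optimal value never changes, and a returned vector is optimal by Lemma~\ref{L-err}.

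Suppose that Step~3 changes no frame. By (P), all frame points are $\Lambda\rho$-supergradients at $\bt^{\circ}$. By (S) and Hoffman's bound, applied to the constraints together with the inequality that the value is at least the optimum, $\bm{z}$ lies within $\Lambda\rho$ of the optimal set. Hence $\err(\bm{z})\leq\Lambda_{1}\rho$ for some $\Lambda_{1}=2^{\nu^{O(1)}}$. This factor does not depend on $\Lambda_{0}$, since the preceding estimates hold for all boxes and all $H$. With $\Lambda_{0}>\Lambda_{1}$ we reach a contradiction. Thus every pass but the last is followed by a change of a frame, and Lemma~\ref{L-frame} applies.
\end{proof}

Two of our algorithms use a single probe built from a random sample. Suppose that vertices carry nonnegative weights. Suppose also that subspaces $S_{v}(H)$, spanned by integer vectors of norm $2^{O(\nu)}$, are defined independently of the sample. For a set $R$ of vertices, put $S_{R}(H)=\sum_{v\in R}S_{v}(H)$.

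\begin{lemma}
\label{L-sample}
Draw $R$ by a suitable number $K\nu^{O(1)}$ of independent trials, with probabilities proportional to the weights. With probability at least $1/2$, for every $H$ that the scheme with one probe can produce, the vertices with $S_{v}(H)\not\subseteq S_{R}(H)$ carry at most a fraction $1/(2K)$ of the weight.
\end{lemma}
\begin{proof}
Such an $H$ is an intersection of $\nu^{O(1)}$ subgraphs $H(\bm{y},\rho)$. By Lemma~\ref{L-H}, it belongs to a fixed family of at most $\Lambda$ subgraphs. There are also at most $\Lambda$ subspaces $S$ spanned by integer vectors of the given norm. Fix $H$ and $S$ such that the vertices with $S_{v}(H)\not\subseteq S$ carry more than a fraction $1/(2K)$ of the weight. Then $j$ trials miss all these vertices with probability at most $\exp(-j/(2K))$. The union bound over $(H,S)$ proves the lemma.
\end{proof}

\section{Solution of optimization problems}
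\label{S-S}

We first recall the problem with one criterion. Then we solve three increasingly general classes of programs, and apply the result to the problem with many criteria.

\subsection{Known problem with one criterion}

Consider the problem of finding regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r,
\\
&\text{subject to}&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-one}
\end{equation}
Let $\bm{T}_{k}$ be the sum of all products of at most $n-1$ factors $\bm{A}$ and $\bm{B}$ in which $\bm{A}$ occurs exactly $k$ times.

\begin{theorem}[Krivulin \cite{K17}]
\label{T-K}
Let $\bm{A}$ have spectral radius $\lambda$, and let $\bm{q}$, $\bm{h}$ be regular. Suppose that $\Tr(\bm{B})\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1}$ and $\lambda\oplus(\bm{q}^{-}\bm{p})^{1/2}\oplus r>\mathbb{0}$. The minimum in \eqref{P-one} is
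\begin{multline*}
\theta=r\oplus\bigoplus_{k=1}^{n-1}(\bm{h}^{-}\bm{T}_{k}\bm{g})^{1/k}
\oplus\bigoplus_{k=0}^{n-1}(\bm{q}^{-}\bm{T}_{k}\bm{p})^{1/(k+2)}
\\
\oplus\bigoplus_{k=0}^{n-1}(\tr(\bm{A}\bm{T}_{k})\oplus\bm{q}^{-}\bm{T}_{k}\bm{g}\oplus\bm{h}^{-}\bm{T}_{k}\bm{p})^{1/(k+1)}.
\end{multline*}
The minimizers are the vectors $(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast}\bm{u}$ with regular $\bm{u}$ such that $\theta^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq((\theta^{-1}\bm{q}^{-}\oplus\bm{h}^{-})(\theta^{-1}\bm{A}\oplus\bm{B})^{\ast})^{-}$.
\end{theorem}

\subsection{Auxiliary problems on networks}

Let $G$ be layered, so that every $\bt$ is feasible and every walk has the slope of a path with the same ends. Let $P_{v}(H)$ be the convex hull of the slopes of the paths from $s$ to $v$ in $H$, and let $S_{v}(H)$ be the span of their differences. For a set $R$ of vertices, the pair
$$
D(\bt)=\sum_{v\in R}\pi_{v}(\bt),
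\qquad
P(H)=\sum_{v\in R}P_{v}(H)
$$
is a probe, which we call the \emph{probe of $R$}. Indeed, linear optimization over $P(H)$ is a longest path problem on the acyclic digraph of strong components. The slope of a path to $v$ that costs at most $\pi_{v}(\bt^{\circ})+\gamma$ at $\bt^{\circ}$ is a $\gamma$-supergradient of $\pi_{v}$ there. So (P) follows from Lemma~\ref{L-H} by taking sums and convex combinations.

A vertex $v$ is \emph{settled} on a domain $Q'\subseteq Q$ if $S_{v}(H)$ is normal to $Q'$. The costs of the paths to $v$ in $H$ then differ by constants on $Q'$. Hence a path $W_{v}$ that is shortest at one point of $Q'$ is shortest throughout $Q'$. To find the unsettled vertices, take a spanning out-tree of $H$ with path slopes $\bm{\tau}_{v}$. A vertex is unsettled exactly when it is reachable in $H$ from the head of an arc $e=(u,v)$ of $H$ for which $\bm{t}_{e}+\bm{\tau}_{u}-\bm{\tau}_{v}$ is not normal to $Q'$.

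Let $Z$ be a set of vertices, $s\notin Z$, such that all arcs entering $Z$ from outside have settled tails. We form a network $G_{Z}$ on $Z\cup\{s\}$ from the arcs of $G$ with heads in $Z$. An arc $e=(u,v)$ with $u\notin Z$ is replaced by an arc $(s,v)$, whose cost is that of $W_{u}$ followed by $e$. This network is layered, and its walks represent walks of $G$. By considering the last entry of a shortest path into $Z$, we see that $G_{Z}$ and $G$ have the same distances to $Z$ on $Q'$.

\begin{lemma}
\label{L-elem}
Programs on elementary networks have a fast solution.
\end{lemma}
\begin{proof}
Let $G$ have size $m$. Weight the vertices by their in-degrees, draw $R$ as in Lemma~\ref{L-sample}, and run the scheme with the probe of $R$.

The pass first pins $Q$ by this probe. For $v\in R$, the function $\pi_{v}(\bt)$ is the minimum, over the arcs $e=(s,u)$, of $c_{e}(\bt)$ plus the constant distance from $u$ to $v$. These constants are found by $|R|$ tests on the reversed digraph. Pinning thus requires an explicit linear program with $|R|+O(\nu)$ variables and $m|R|+O(\nu)$ constraints. After adding redundant bounds on the variables, we solve it by (F5).

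Let $Q'$ be the pinned domain, and $Z$ the set of vertices unsettled on $Q'$. If $G_{Z}$ has size greater than $m/K$, we restart the whole call with a new sample. Since $S_{R}(H)$ is normal to $Q'$, Lemma~\ref{L-sample} shows that an attempt is abandoned with probability at most $1/2$.

On $Q'$, the distances to vertices outside $Z$ are known affine functions. Maximizing the objective on $Q'$ is therefore a program on the elementary network $G_{Z}$. We solve it recursively, or by (F5) if $Z=\emptyset$, and return its maximizer together with the distances in $G$. This vector satisfies the constraints. Under the hypothesis of (S), Lemma~\ref{L-pin} gives a point of $Q'$ within $\Lambda\gamma$ of $\bt^{\circ}$. As the objective is a $\Lambda$-Lipschitz function of $\bt$, condition (S) follows.

By Lemma~\ref{L-scheme}, the cost satisfies $T(m)\leq\nu^{O(1)}T(m/K)+mN^{o(1)}K^{O(1)}$. Now use \eqref{E-depth}.
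\end{proof}

\begin{lemma}
\label{L-layered}
Programs on layered networks have a fast solution.
\end{lemma}
\begin{proof}
Let $G$ have size $m$. Order the strong components of $G-s$ topologically, and weight each by the number of arcs of $G$ with heads in it. Group them greedily into consecutive blocks $Z_{1},\ldots,Z_{k}$, each of which is a single component or has weight at most $m/K$. Two adjacent blocks together weigh more than $m/K$, so $k\leq2K+1$. Run the scheme with the probes of $Z_{1},\ldots,Z_{k}$.

The pass starts with $Q'=Q$. While some vertex is unsettled on $Q'$, take the first block $Z_{i}$ that contains one, and pin $Q'$ by its probe. All earlier vertices are settled, so the required maximization is a program on $G_{Z_{i}}$. If $Z_{i}$ is a single component, this network is elementary and Lemma~\ref{L-elem} applies. Otherwise its size is at most $m/K$, and we recurse.

Pinning settles all of $Z_{i}$ and adds at least one independent equation. It therefore occurs only $O(\nu)$ times in a pass, however many blocks there are. When all vertices are settled, the objective is affine on $Q'$. We maximize it by (F5), and return the maximizer with its distances. Under the hypothesis of (S), $O(\nu)$ applications of Lemma~\ref{L-pin} give a point of the final $Q'$ within $\Lambda^{O(\nu)}\gamma$ of $\bt^{\circ}$. This factor is again of the form $2^{\nu^{O(1)}}$, so (S) holds.

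There are $K\nu^{O(1)}$ passes, whence
$$
T(m)\leq K\nu^{O(1)}T(m/K)+mN^{o(1)}K^{O(1)}.
$$
The total size of the subproblems grows by a factor $\nu^{O(1)}$ per level, and \eqref{E-depth} completes the proof.
\end{proof}

\begin{lemma}
\label{L-general}
A program with $U=\emptyset$ on an arbitrary network of size $O(N)$ can be solved in $N^{1+o(1)}K^{O(1)}$ operations.
\end{lemma}
\begin{proof}
Each call receives a set $F$ of vertices such that every cycle of $G-F$ has slope normal to $Q$. Initially $F$ contains all vertices except $s$. If $F=\emptyset$, all cycle costs are constant on $Q$. Then all of $Q$ is feasible, and (F5) applies. Otherwise, we run the scheme with one probe, and reduce $|F|$ by a factor $K$ in the recursive calls.

\emph{The probe.} In every strong component of $G-F$, choose a spanning out-tree with path slopes $\bm{\tau}_{v}$, and put $\bm{\tau}_{v}=\bm{0}$ on $F$. Add $(\bm{\tau}_{u}-\bm{\tau}_{v})\cdot\bt$ to the cost of each arc $(u,v)$. Inside a component, the new slope is a difference of slopes of closed walks, and so is normal to $Q$. Replace the costs of these arcs by their constant values on $Q$. The resulting \emph{modified} costs are fixed for the call, and are used only in the probe. On $Q$ they preserve the cost of every closed walk, and they change its slope by a normal vector.

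Take $\kappa$ from Lemma~\ref{L-cut} with $k=K$. For $v\in F$, let $S_{v}(H)$ be the span of the modified slopes of the short closed walks at $v$ in $H$. Draw $R\subseteq F$ by Lemma~\ref{L-sample} with equal weights on $F$. Unroll $H$, with the modified costs, at each $v\in R$, and identify all the sources and all the sinks. This network has size $NK^{O(1)}$. It is layered, because its cycles are copies of cycles of $G-F$, and $Q$ contains a feasible vector.

Let $D_{H}$ be the distance to the sink, and $P(H)$ the convex hull of the slopes of the paths to the sink. Owing to the empty walk, $P(H)$ contains $\bm{0}$, so the differences of its points span $S_{R}(H)$. For the same reason, $D_{H}(\bt^{\circ})=0$ at every feasible $\bt^{\circ}\in Q$. If $\|\bt^{\circ}-\bm{y}\|\leq\rho$, a path to the sink that represents a closed walk in $H\cap H(\bm{y},\rho)$ costs at most $\Lambda\rho$ at $\bt^{\circ}$, by Lemma~\ref{L-H}. This proves (P).

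\emph{Reduction of $F$.} The pass begins by pinning $Q$ to $Q'$, with the help of Lemma~\ref{L-layered}. Apply Lemma~\ref{L-cut} to $H$ to obtain $F_{1}$. Call a strong component of $H-F_{1}$ bad if it has a cycle whose slope is not normal to $Q'$; a spanning out-tree of the component detects this. Let $F'$ consist of $F_{1}$ and the members of $F$ in bad components. A cycle of $H-F'$ either avoids $F$ or lies in a component that is not bad. In both cases its slope is normal to $Q'$.

By Lemma~\ref{L-cut}, a component that contains some $u\in F$ with $S_{u}(H)\subseteq S_{R}(H)$ is not bad. By Lemma~\ref{L-sample}, the inequality $|F'|\leq|F|/K$ therefore holds in all passes with probability at least $1/2$. If it fails, we restart the call with a new sample.

\emph{Restoring feasibility.} The domain $Q'$ may contain no feasible vector. The cycle costs of $H-F'$ are constant on $Q'$; let $\varepsilon_{1}$ be the estimate of its defect given by Lemma~\ref{L-defect}. Add $\varepsilon_{1}$ to all costs in $H$, and add a new parameter $\eta$ to the costs of the arcs leaving $F'$. Let $\bar{\eta}$ be the sum of all $|c_{e}(\bt)|$ at some point of $Q'$. This point with $\eta=\bar{\eta}$ is feasible. A recursive call with the set $F'$ finds the minimum $\varepsilon_{2}$ of $\eta$ over the feasible part of $Q'\times[0,\bar{\eta}]$.

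Put $\varepsilon=\varepsilon_{1}+\varepsilon_{2}$. The network $H$ with costs $c_{e}(\bt)+\varepsilon$ has a feasible vector in $Q'$. A second recursive call with $F'$ finds such a vector $\bt'$ that maximizes $-\bmu\cdot\bt$. Since cycles not contained in $H$ are positive on $Q$, the costs $c_{e}(\bt')+\varepsilon$ admit no negative cycle in $G$. The pass returns $\bt'$ with the distances in $G$ for these costs.

\emph{Verification of {\rm(S)}.} Under its hypothesis, Lemma~\ref{L-pin} gives a point of $Q'$ within $\gamma'=\Lambda\gamma$ of $\bt^{\circ}$. At this point every cycle has mean cost at least $-M\gamma'$. Hence $\varepsilon_{1}\leq2M\gamma'$ and $\varepsilon_{2}\leq nM\gamma'$, so the returned vector violates the constraints by at most $\Lambda\gamma$. Furthermore, $\bt^{\circ}$ with its distances violates the constraints of the second recursive program by at most $\Lambda\gamma$. By Hoffman's bound, that program has a feasible solution within $\Lambda\gamma$ of it. Therefore $-\bmu\cdot\bt'\geq-\bmu\cdot\bt^{\circ}-\Lambda\gamma$.

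Each call spends $N^{1+o(1)}K^{O(1)}$ operations and makes $\nu^{O(1)}$ recursive calls in expectation. By \eqref{E-depth}, the expected total number of calls is $K^{O(1)}$.
\end{proof}

\begin{theorem}
\label{T-network}
Let a network of size $N$ have $d$ parameters. Let its slopes and a vector $\bmu$ consist of integers of at most $\beta$ bits, where $d,\beta\leq N$. Within the bound \eqref{E-bound}, one can decide whether a feasible vector exists. If so, and if $\bmu\cdot\bt$ is bounded below on the feasible set, one can find a feasible minimizer within the same bound.
\end{theorem}
\begin{proof}
Suppose first that the minimum exists. Apply (F3) to the problem without a box and to its version with zero right-hand side, for which $\bm{0}$ is optimal. We see that some minimizer has norm at most $\Lambda\max_{e}|c_{e}|$. Take the corresponding box as $Q$ and use Lemma~\ref{L-general}. To decide feasibility, add a new parameter $\eta$ to all costs, add a loop of cost $\eta$, and check whether the minimum of $\eta$ is zero.

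It remains to check the assumptions of Section~\ref{S-conv}. The recursion in Lemma~\ref{L-general} adds at most one parameter per level, with slopes $0$ and $1$, and otherwise keeps the original slopes. So there are $O(\nu)$ parameters, and the unrolled networks have size $N^{O(1)}$ and path slopes $2^{O(\nu)}$. In Lemmas~\ref{L-elem} and~\ref{L-layered}, every arc at every depth represents a walk of one unrolled network. Hence one bound $M=2^{O(\nu)}$ serves throughout.

The polytopes are built from these slopes alone, so the bit size of the frames is uniformly $\nu^{O(1)}$. The coefficients of all equations are differences between a frame point and the mean of its frame. Every objective vector is the original one, a unit vector, or the mean of a frame shifted by an integer vector of norm $2^{O(\nu)}$. Computed maximizers and radii affect the programs only through their real data and the choice of arcs and paths. Thus bit sizes do not grow with the depth.

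Finally, $\log\nu=O(\log(d+\beta)+\log\log N)$, so $N^{1+o(1)}K^{O(1)}$ has the form \eqref{E-bound}.
\end{proof}

\subsection{New problem with coupled criteria}

Let $\Phi$ and $\Psi$ be polynomials in $d$ variables, and define the criteria
$$
f_{k}(\bm{x})=\bm{x}^{-}\bm{A}_{k}\bm{x}\oplus\bm{x}^{-}\bm{p}_{k}\oplus\bm{q}_{k}^{-}\bm{x}\oplus r_{k},
\qquad k=1,\ldots,d.
$$
With $\bm{f}=(f_{1},\ldots,f_{d})$, we look for regular vectors $\bm{x}\in\mathbb{X}^{n}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\Phi(\bm{f}(\bm{x})),
\\
&\text{subject to}&&\Psi(\bm{f}(\bm{x}))\leq\mathbb{1},
\qquad
\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-many}
\end{equation}
The size $N$ of the problem is $n+d$ plus the number of nonzero entries in its matrices and vectors and the number of monomials in $\Phi$ and $\Psi$. For a regular vector $\bt=(\theta_{1},\ldots,\theta_{d})$, put
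\begin{gather*}
\bm{B}_{\bt}=\bm{B}\oplus\bigoplus_{k=1}^{d}\theta_{k}^{-1}\bm{A}_{k},
\qquad
\bm{g}_{\bt}=\bm{g}\oplus\bigoplus_{k=1}^{d}\theta_{k}^{-1}\bm{p}_{k},
\\
\bm{h}_{\bt}^{-}=\bm{h}^{-}\oplus\bigoplus_{k=1}^{d}\theta_{k}^{-1}\bm{q}_{k}^{-}.
\end{gather*}

\begin{theorem}
\label{T-main}
Consider problem \eqref{P-many} over $\mathbb{R}_{\max,+}$. Let $\bm{h}$ be regular, let $\Phi$ be nonzero, and let all exponents have at most $\beta\leq N$ bits. Suppose that $\lambda_{k}\oplus(\bm{q}_{k}^{-}\bm{p}_{k})^{1/2}\oplus r_{k}>\mathbb{0}$ for every $k$, where $\lambda_{k}$ is the spectral radius of $\bm{A}_{k}$. Then the following statements hold:
\begin{enumerate}
\item A Las Vegas algorithm with
$$
N^{1+o(1)}\,2^{O(\sqrt{\log N\log(d+\beta)})}
$$
expected operations either reports that the constraints have no regular solution, or finds the minimum $\varphi$ and the lexicographically least vector $\hat{\bt}$ among the values $\bm{f}(\bm{x})$ at optimal $\bm{x}$.

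\item In the latter case, the optimal solutions are exactly the vectors
\begin{equation}
\bm{x}=\bm{B}_{\bt}^{\ast}\bm{u},
\qquad
\bm{g}_{\bt}\leq\bm{u}\leq(\bm{h}_{\bt}^{-}\bm{B}_{\bt}^{\ast})^{-},
\label{E-x}
\end{equation}
where $\bm{u}$ and $\bt$ are regular and
\begin{equation}
\varphi^{-1}\Phi(\bt)\oplus\Psi(\bt)\oplus\Tr(\bm{B}_{\bt})\oplus\bm{h}_{\bt}^{-}\bm{B}_{\bt}^{\ast}\bm{g}_{\bt}\leq\mathbb{1}.
\label{E-theta}
\end{equation}
The choice $\bt=\hat{\bt}$ gives exactly the optimal solutions with $\bm{f}(\bm{x})=\hat{\bt}$.

\item For given $\bt$ and $\bm{u}$, one can check \eqref{E-theta} and, if it holds, evaluate the vectors in \eqref{E-x}, within the same number of operations.
\end{enumerate}
\end{theorem}
\begin{proof}
For regular $\bm{x}$ and $\bt$, the inequality $f_{k}(\bm{x})\leq\theta_{k}$ splits into
$$
\theta_{k}^{-1}\bm{A}_{k}\bm{x}\leq\bm{x},
\qquad
\theta_{k}^{-1}\bm{p}_{k}\leq\bm{x},
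\qquad
\theta_{k}^{-1}\bm{q}_{k}^{-}\bm{x}\leq\mathbb{1},
\qquad
r_{k}\leq\theta_{k}.
$$
It is convenient to absorb the last inequality into the others. Replace $\bm{A}_{k}$ by $\bm{A}_{k}\oplus r_{k}\bm{E}$, where $\bm{E}$ has $\mathbb{1}$ in position $(1,1)$ and $\mathbb{0}$ elsewhere. Since $\bm{x}^{-}\bm{E}\bm{x}=\mathbb{1}$, this does not change $f_{k}$. The matrix $\bm{B}_{\bt}$ in \eqref{E-x} and \eqref{E-theta} is understood to be formed after this replacement, which amounts to requiring $\theta_{k}\geq r_{k}$ in \eqref{E-theta} and does not affect \eqref{E-x}. The conditions $\bm{f}(\bm{x})\leq\bt$ and $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ are then together equivalent to
\begin{equation}
\bm{B}_{\bt}\bm{x}\oplus\bm{g}_{\bt}\leq\bm{x}\leq\bm{h}_{\bt}.
\label{E-system}
\end{equation}

We express this system by a network with vertices $0,1,\ldots,n$ and parameters $\theta_{0},\theta_{1},\ldots,\theta_{d}$. In ordinary arithmetic, put $x_{i}=\pi_{i}-\pi_{0}$. Every nonzero entry of the data gives one arc, with cost as follows:
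$$
\begin{array}{lll}
\text{from $i$ to $j$:}&\theta_{k}-(\bm{A}_{k})_{ij},&-b_{ij};
\\
\text{from $i$ to $0$:}&\theta_{k}-(\bm{p}_{k})_{i},&-g_{i};
\\
\text{from $0$ to $j$:}&\theta_{k}+(\bm{q}_{k})_{j},&h_{j}.
\end{array}
$$
A monomial with coefficient $\alpha$ and exponent vector $\bm{a}$ gives a loop at $0$. Its cost is $\theta_{0}-\alpha-\bm{a}\cdot\bt$ for a monomial of $\Phi$, and $-\alpha-\bm{a}\cdot\bt$ for one of $\Psi$. Finally, add a source with arcs of zero cost to all vertices. The network has size $O(N)$. A vector $(\theta_{0},\bt)$ is feasible if and only if \eqref{E-system} has a regular solution, $\Phi(\bt)\leq\theta_{0}$ and $\Psi(\bt)\leq\mathbb{1}$.

Since $\bm{x}^{-}\bm{A}_{k}\bm{x}\geq\lambda_{k}$ and $(\bm{q}_{k}^{-}\bm{x})(\bm{x}^{-}\bm{p}_{k})\geq\bm{q}_{k}^{-}\bm{p}_{k}$, the hypothesis bounds each $f_{k}$ from below. Hence all parameters are bounded below on the feasible set. By Theorem~\ref{T-network}, we decide feasibility and then minimize $\theta_{0},\theta_{1},\ldots,\theta_{d}$ in turn, fixing each minimum by a new loop. The factor $d+2$ is absorbed by \eqref{E-bound}. Denote the result by $(\varphi,\hat{\bt})$.

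Every $\bm{x}$ that satisfies the constraints of \eqref{P-many} yields the feasible vector $(\Phi(\bm{f}(\bm{x})),\bm{f}(\bm{x}))$. Conversely, let $\bm{x}$ solve \eqref{E-system} at $\hat{\bt}$. As polynomials are isotone, $\bm{x}$ satisfies the constraints, and the vector it yields is at most $(\varphi,\hat{\bt})$ in every coordinate. Lexicographic minimality forces equality. This proves the first statement and, by Lemma~\ref{L-ineq}, the last claim of the second.

By isotonicity again, $\bm{x}$ is optimal exactly when it solves \eqref{E-system} for some regular $\bt$ with $\Phi(\bt)\leq\varphi$ and $\Psi(\bt)\leq\mathbb{1}$. Lemma~\ref{L-ineq} turns this into \eqref{E-x} and \eqref{E-theta}.

Condition \eqref{E-theta} says that $(\varphi,\bt)$ is feasible, which one test decides. Each of the products $\bm{B}_{\bt}^{\ast}\bm{u}$ and $\bm{h}_{\bt}^{-}\bm{B}_{\bt}^{\ast}$ is, after a change of signs, a vector of distances from one added source. Thus (F1) proves the third statement, and the Kleene star need not be written out.
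\end{proof}

\subsection{Special cases}

With $d=1$, $\Phi=\theta_{1}$ and $\Psi=\mathbb{0}$, problem \eqref{P-many} is \eqref{P-one}. Then $\hat{\bt}$ is the number $\theta$ of Theorem~\ref{T-K}, and \eqref{E-x} is the solution set given there. The next consequences concern many criteria. In both, the criteria and $\bm{h}$ satisfy the hypotheses of Theorem~\ref{T-main}, $d=N^{o(1)}$, and the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$ have a regular solution.

\begin{corollary}
Each of the following problems is solved in $N^{1+o(1)}$ expected operations:
\begin{enumerate}
\item minimize $f_{1}^{a_{1}}(\bm{x})\cdots f_{d}^{a_{d}}(\bm{x})$, for nonnegative integer weights of $N^{o(1)}$ bits;
\item minimize $\bm{f}(\bm{x})$ lexicographically, in which case \eqref{E-x} at $\bt=\hat{\bt}$ gives all solutions.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\Psi=\mathbb{0}$, with $\Phi=\theta_{1}^{a_{1}}\cdots\theta_{d}^{a_{d}}$ or $\Phi=\theta_{1}$, respectively.
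\end{proof}

\begin{corollary}
Given a regular $\bm{x}'$ that satisfies the constraints, one can decide whether it is Pareto optimal for $\bm{f}$, and find a Pareto optimal $\bm{x}$ with $\bm{f}(\bm{x})\leq\bm{f}(\bm{x}')$, in $N^{1+o(1)}$ expected operations.
\end{corollary}
\begin{proof}
Take $\Phi=\theta_{1}\cdots\theta_{d}$ and $\Psi=\bigoplus_{k}f_{k}(\bm{x}')^{-1}\theta_{k}$. Since $\Phi$ strictly increases in each variable, every minimizer is Pareto optimal, and $\bm{x}'$ is Pareto optimal exactly when $\Phi(\bm{f}(\bm{x}'))=\varphi$.
\end{proof}

\section{Application to project scheduling}
\label{S-A}

We use the project model of \cite{K17}, in which the largest flow-time of an activity is minimized. Suppose now that the activities are divided among $d$ contractors, each of whom is paid in proportion to the largest flow-time among its own activities. The aim is to minimize the total payment.

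\subsection{Formulation and solution of the scheduling problem}

Let $\bm{x}$ be the vector of start times. In $\mathbb{R}_{\max,+}$, the start-finish lags $\bm{A}$ determine the finish times $\bm{A}\bm{x}$. Start-start lags and bounds on start times give the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. Activity $i$ must also cover a window from $q_{i}$ to $p_{i}$, so its flow-time is $(x_{i}^{-1}\oplus q_{i}^{-1})((\bm{A}\bm{x})_{i}\oplus p_{i})$.

Let $\bm{E}_{k}$ be the diagonal matrix with $\mathbb{1}$ at the activities of contractor $k$ and $\mathbb{0}$ elsewhere. The largest flow-time of this contractor is
\begin{equation}
f_{k}(\bm{x})
=\bm{x}^{-}\bm{E}_{k}\bm{A}\bm{x}\oplus\bm{x}^{-}\bm{E}_{k}\bm{p}\oplus\bm{q}^{-}\bm{E}_{k}\bm{A}\bm{x}\oplus\bm{q}^{-}\bm{E}_{k}\bm{p}.
\label{E-flow}
\end{equation}
With nonnegative integer rates $a_{k}$, the total payment is the monomial $\Phi=\theta_{1}^{a_{1}}\cdots\theta_{d}^{a_{d}}$ at $\bt=\bm{f}(\bm{x})$. A budget $\alpha$ for a set $J$ of contractors contributes the monomial $\alpha^{-1}\bigotimes_{k\in J}\theta_{k}^{a_{k}}$ to $\Psi$.

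\begin{theorem}
Let $\bm{p}$, $\bm{q}$ and $\bm{h}$ be regular, and let the activities be partitioned into $d$ nonempty groups. Let $N$ be the total number of activities, specified lags and budgets, and let the rates have at most $\beta\leq N$ bits. Within the bound \eqref{E-bound}, one can find a schedule of least total payment that respects all constraints and budgets, or report that none exists. All schedules with the same largest flow-times of the contractors are given by \eqref{E-x} at $\bt=\hat{\bt}$.
\end{theorem}
\begin{proof}
In view of \eqref{E-flow}, apply Theorem~\ref{T-main} with $\bm{A}_{k}=\bm{E}_{k}\bm{A}$, $\bm{p}_{k}=\bm{E}_{k}\bm{p}$, $\bm{q}_{k}^{-}=\bm{q}^{-}\bm{E}_{k}\bm{A}$ and $r_{k}=\bm{q}^{-}\bm{E}_{k}\bm{p}>\mathbb{0}$. Since the groups are disjoint, these data have $O(N)$ nonzero entries in total.
\end{proof}

\subsection{Numerical example}

The following instance, small enough to solve by hand, shows the effect of coupling the criteria. Take three activities with
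$$
\bm{A}=\begin{pmatrix}3&6&-\infty\\-\infty&3&5\\4&-\infty&3\end{pmatrix},
\quad
\bm{p}=\begin{pmatrix}3\\3\\3\end{pmatrix},
\quad
\bm{q}=\bm{h}=\begin{pmatrix}2\\2\\2\end{pmatrix},
\quad
\bm{g}=\begin{pmatrix}0\\0\\0\end{pmatrix},
$$
and let $b_{21}=-1$ be the only start-start lag. The first contractor performs activity $1$ at rate $1$, and the second performs activities $2$ and $3$ at rate $3$. Every admissible schedule covers the windows, so in ordinary notation
$$
f_{1}=\max(3,\,6+x_{2}-x_{1}),
\qquad
f_{2}=\max(3,\,5+x_{3}-x_{2},\,4+x_{1}-x_{3}).
$$
Cycles through the vertices $(1,2)$, $(1,2,3)$ and $(0,2,3,1)$ of the network give
$$
\theta_{1}\geq5,
\qquad
\theta_{1}+2\theta_{2}\geq15,
\qquad
2\theta_{2}\geq7.
$$
The least possible value of $\max(f_{1},f_{2})$ is $5$, attained at $\bm{x}=(1,0,0)^{T}$. It forces $f_{1}=f_{2}=5$ and a payment of $20$. On the other hand, the last two inequalities imply $\theta_{1}+3\theta_{2}\geq37/2$, with equality only at $\hat{\bt}=(8,7/2)$. These values are attained by the unique optimal schedule $\bm{x}=(0,2,1/2)^{T}$.

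\end{document}
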